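# The Optimal Regret under Price Protection, Menu by Menu and up to Constant Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who offers price protection must refund recent buyers whenever she lowers her price, which makes price experiments costly. For $K$ prices, a horizon $T$ and a protection period $M$, Feng, Zhu and Jasin found the optimal worst-case regret up to logarithmic factors. We show that, up to universal constants, it equals

$$\sqrt{KT}+\min\left\{M\log\left(2+\frac{\log(T/K)}{\log(2+M^2/(KT))}\right),\;K^{1/3}T^{2/3}\right\}.$$

This improves both their upper bound and their lower bound. It follows from a stronger result: an explicit formula for the optimal regret of each individual price menu, tight up to constants whenever the ratio of the highest to the lowest price is bounded. We first prove a lower bound on the refunds paid across every gap between consecutive prices. We then give an algorithm, PEEL, that matches it at all gaps at once. The formula shows that protection starts to hurt at $M\asymp\sqrt{KT}/\log\log(T/K)$, and that uneven menus have a further phase in which regret can grow like any power of $M$ between zero and one.

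## 1. Introduction

A seller who does not know her demand learns it by trying different prices. Many retailers also promise that, if the price falls within a fixed period after a purchase, the buyer will get the difference back. The two practices conflict, because a markdown made in order to learn also reduces the revenue from sales already made.

Feng, Zhu and Jasin (2022, 2025) introduced a model of this conflict and proved that its optimal regret is $\tilde\Theta(\sqrt{KT}+\min\{M,K^{1/3}T^{2/3}\})$. Their theorem leaves two questions open. First, the bounds differ by a factor of $\log\log T$ for two prices and by logarithmic factors in general, so they do not determine how much protection can be offered without changing the order of the regret. Second, the theorem concerns the worst menu, whereas a seller knows her own. With the menu $\{0.50,0.51,0.52,1\}$, a markdown among the first three prices costs at most two cents per protected unit, and a markdown from the fourth costs about fifty. A good policy should account for this. We address both questions.

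### 1.1. Main Contributions

1. **The optimal regret of a given menu.** We define an explicit quantity $\Psi(T,M,P)$ for each menu $P=\{p_1<\dots<p_K\}\subseteq[0,1]$. We prove that the optimal regret lies between $c\,p_1\Psi$ and $C\Psi$, with $c,C$ universal (Theorems 1 and 2). The same theorems give the tradeoff between mispricing and refunds at every gap of the menu.

2. **The worst-case regret without logarithmic slack.** Maximizing over menus gives the rate in the abstract for all $2\le K\le T$ and $1\le M\le T$ (Theorem 3). Table 1 compares it with the earlier bounds. For two prices, the earlier upper bound is $O(\sqrt T+\min\{M\log\log T,T^{2/3}\})$. We show that its $\log\log T$ factor is necessary at $M=\sqrt T$ and removable at $M=T^a$ for each fixed $a\in(1/2,2/3)$.

3. **New phase transitions.** The first transition occurs at $\sqrt{KT}/\log\log(T/K)$. Menus of constant width can be polynomially easier than the worst case, and can have a phase that the worst case lacks (Corollary 1).

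| Range of $M$ | Earlier lower bound | Earlier upper bound | Optimal order |
|---|---|---|---|
| $M\le\sqrt{KT}$ | $\sqrt{KT}$ | $\sqrt{KT}\log K+M\log T$ | $\sqrt{KT}+M\log\log(T/K)$ |
| intermediate | $M$ | $\sqrt{KT\log T}\log K+M\log\log T$ | $M\log\left(2+\frac{\log(T/K)}{\log(2+M^2/(KT))}\right)$ |
| $M\ge K^{1/3}T^{2/3}$ | $K^{1/3}T^{2/3}$ | $K^{1/3}T^{2/3}\sqrt{\log K}$ | $K^{1/3}T^{2/3}$ |

*Table 1. Worst-case regret with $K$ prices. The earlier bounds are from Theorem 3 and the proof of Theorem 4 in Feng et al. (2022).*

### 1.2. Related Work

**Learning under Price Protection:** The closest work is Feng et al. (2022, 2025), whose model we use unchanged. We borrow their idea of exploring prices in ascending order. Our lower bound also reuses three of their devices: demands bounded away from zero, counting refunds along runs of high prices, and forcing one markdown late in the horizon. Their proof yields a refund of order at most $M$. Ours accumulates refunds over many time scales and treats every gap separately.

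**Bandits with Limited Adaptivity:** Schedules with $O(\log\log T)$ phases appear in Cesa-Bianchi et al. (2013), Perchet et al. (2016), Gao et al. (2019) and Simchi-Levi and Xu (2019). Our time grids are of the same kind. The lower bounds for batched and switching-constrained bandits in this literature concern a budget that holds on every sample path. In our problem the cost is an expectation, and it depends on the size of each markdown and on how long the higher price was held.

**Movement Costs and Patient Buyers:** Koren et al. (2017a, 2017b) study bandits in which moving between actions costs their distance, with an application to pricing for patient buyers. Dekel et al. (2014) and Gan (2026) treat uniform switching costs. These papers consider adversarial rewards, and their costs do not depend on holding times.

**Streaming Bandits:** An ascending sweep of the menu resembles a pass over a stream of arms. Agarwal et al. (2022) carry an estimate of the best mean from one pass to the next, as we do. Assadi and Wang (2020) and Jin et al. (2021) find a near-best arm without a $\log K$ factor by testing challengers on geometrically growing samples, and our subroutine builds on that idea. Wang (2023) commits to such an arm to obtain regret $O(K^{1/3}T^{2/3})$, so the last row of Table 1 should not be regarded as new on its own. We need more from the subroutine: it must also control the regret incurred during exploration and the time spent near either end of the menu.

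## 2. Problem Formulation

### 2.1. Notations

Write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Logarithms are natural unless a base is shown, and $\log\log x$ is read as $\log(2+\log x)$. The letters $c,C$ denote positive universal constants that may change from line to line. We write $a\asymp b$ when $cb\le a\le Cb$.

### 2.2. Model

**Model Primitives:** The seller knows integers $2\le K\le T$ and $1\le M\le T$, and a menu $P=\{p_1<\dots<p_K\}\subseteq[0,1]$. At step $t$ she posts a price $p_{i_t}$, chosen from past observations and possibly at random. She then observes a demand $D_t(p_{i_t})\in[0,1]$. Demands are i.i.d. over time, and an *instance* specifies their unknown distributions. The reward is $X_t=p_{i_t}D_t(p_{i_t})$. Price $k$ has mean reward $\lambda_k$, and $\lambda^*=\max_k\lambda_k$.

**Price Protection Guarantee:** The buyers of step $t$ end up paying the lowest price posted during steps $t,\dots,\min\{t+M,T\}$. Thus

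$$\mathrm{Refund}=\sum_{t=1}^T\Big(p_{i_t}-\min_{t\le s\le\min\{t+M,T\}}p_{i_s}\Big)D_t(p_{i_t}).$$

**Objective:** An informed seller posts one price throughout and earns $T\lambda^*$ in expectation. The regret of a policy $\pi$ is therefore

$$\mathrm{Regret}(\pi)=\mathrm{Regret}'(\pi)+\mathbb E[\mathrm{Refund}],\qquad \mathrm{Regret}'(\pi)=\mathbb E\sum_{t=1}^T(\lambda^*-\lambda_{i_t}).$$

We call $\mathrm{Regret}'$ the *pricing regret*. The optimal regrets for a given menu and for the worst menu are

$$R^*(T,M,P)=\inf_\pi\sup_{\text{instances}}\mathrm{Regret}(\pi),\qquad R^*(T,M,K)=\sup_{|P|=K}R^*(T,M,P).$$

### 2.3. Refunds, Cut by Cut

For $j\in[K-1]$, *cut $j$* separates $p_j$ from $p_{j+1}$. Its width is $g_j=p_{j+1}-p_j$, and its smaller side contains $\kappa_j=\min\{j,K-j\}$ prices. Step $t$ is *above* the cut if $i_t>j$, and *below* it otherwise.

Let $V_j$ count the steps above cut $j$ that are followed, within $M$ steps and by time $T$, by a step below it. The refund on one unit is the total width of the cuts at which its step is counted. Hence, if all demands are at least $d\ge0$,

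$$d\sum_{j}g_jV_j\;\le\;\mathrm{Refund}\;\le\;\sum_jg_jV_j. \tag{1}$$

## 3. Learning and Earning with a Given Menu

Suppose the seller accepts a pricing regret of order $R\in[\sqrt{KT},T]$. We will show that the best attainable order of $\mathbb E V_j$ is

$$f_j(R)=\min\left\{M\Lambda_j(R),\;\frac{(K-j)T^2}{R^2}\right\},\qquad 
\Lambda_j(R)=\log\left(2+\frac{\log(T/\max\{M,R\})}{\log(R^2/(\kappa_jT))}\right).$$

The denominator is at least $\log2$, because $\kappa_j\le K/2$. Informally, $(K-j)T^2/R^2$ is the number of samples needed above the cut, and $\Lambda_j$ is the number of expensive markdowns across it. Define

$$F(R)=\sum_{j=1}^{K-1}g_jf_j(R),\qquad \Psi(T,M,P)=\min_{\sqrt{KT}\le R\le T}\{R+F(R)\}. \tag{2}$$

The function $F$ is continuous and nonincreasing. Taking $R=T$ shows that $\Psi\le2T$.

### 3.1. Lower Bound

**Theorem 1.** *Let $p_1>0$ and $\gamma=1/40000$.*

*(i) Let $\sqrt{KT}\le R\le T/2$. There is an instance, with all demands at least $p_1/2$, that has the following property. If a policy has pricing regret at most $\gamma p_1R$ on every instance, then on this instance $\mathbb E V_j\ge c f_j(R)$ for all $j\in[K-1]$.*

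*(ii) $R^*(T,M,P)\ge c\,p_1\Psi(T,M,P)$.*

*Proof Sketch.* Appendix A contains the full proof. In the hard instance all prices earn the same, except that $p_1$ earns slightly more. By each time $t\ge R$, the policy is likely to have tried any given price $t^2/R^2$ times, since otherwise it could overlook an advantage of order $R/t$.

Each side of cut $j$ therefore accumulates about $\kappa_jt^2/R^2$ steps by time $t$. This forces long stays on both sides in each of about $\Lambda_j$ disjoint time windows, and each window adds $M$ to $V_j$ with constant probability. ∎

**Remark 1 (One Instance for All Scales).** The windows are deterministic, and the instance is the same for every window and every cut. Their contributions can therefore be added by linearity of expectation, with no union bound.

### 3.2. Phased Exploration with Extreme Prices Leaving First (PEEL)

The *depth* of price $k$ is $\rho_k=\min\{k,K+1-k\}$. At most $2m$ prices have depth at most $m$, and $\sum_k\rho_k^{-2}<4$. Put $\ell_k=1+\log\rho_k$.

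The algorithm keeps a *floor* $L$, which is a cautious estimate of $\lambda^*$, and an *incumbent* $I$. Initially $L=0$ and $I=1$. When price $k$ *submits* a value $y$, the algorithm sets $(L,I)\leftarrow(y,k)$ if $y>L$, and otherwise changes nothing.

A *visit* posts one price repeatedly. Within a visit, $\theta$ denotes the floor at its start, and $\bar X_s$ denotes the average of its first $s$ rewards.

> **Algorithm 1: Scan$(S,n,\delta)$**, for $S\subseteq[K]$, an integer $n\ge1$, and $\delta\ge n^{-1/2}$.
>
> *Stop-loss rule.* Abandon any visit as soon as $s(\theta-\bar X_s)>\sqrt n$. Check this after every step, before the rules below. An abandoned visit submits nothing.
>
> *Pass 1.* Visit each $k\in S$ in ascending order. After $n$ steps, submit $\bar X_n-\delta\sqrt{\ell_k}$ and end the visit.
>
> *Pass 2.* Visit each $k\in S$ in ascending order. At the checkpoints $s=8^rn$, for $r=0,\dots,\lceil\log_8\ell_k\rceil$, abandon the visit if $\bar X_s<\theta+(2+2^{-r})\delta$. If the visit survives the last checkpoint, submit $\bar X_s-\delta$ and end it.

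Given $R\in[\sqrt{KT},T]$, set

$$\epsilon=\frac RT,\qquad N=\epsilon^{-2},\qquad G=\frac{R^2}{KT},\qquad v_0=1,\qquad v_{b+1}=2Gv_b^{5/4}.$$

Let $B=\max\{b:v_b\le N\}$, $n_b=\lceil N/v_b\rceil$ and $\delta_b=\epsilon v_b^{2/3}$. The *active sets* are $A_{B+1}=[K]$ and $A_b=\{k:\rho_k>K/v_b\}$ for $0\le b\le B$. They are nested, and $A_0=\varnothing$.

> **Algorithm 2: PEEL$(R)$**
>
> For phases $b=B,B-1,\dots,0$:
> 1. Run the *fine* scan Scan$(A_{b+1}\setminus A_b,\,n_0,\,\delta_0)$.
> 2. Run the *coarse* scan Scan$(A_b,\,n_b,\,\delta_b)$.
>
> Then post the incumbent. Stop whenever the horizon ends.

Each price belongs to exactly one fine scan and is not explored afterwards. For $b\le B$, the definitions give

$$KN\le T,\qquad \frac K\epsilon=\frac RG\le R,\qquad v_{b+1}\ge2v_b,\qquad n_b\le \frac{2N}{v_b},\qquad n_b\delta_b^2\ge v_b^{1/3}. \tag{3}$$

### 3.3. Regret Analysis and Design Rationale

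We first analyze one scan, run to completion.

**Proposition 1.** *Conditionally on any past, and for any initial floor in $[0,1]$, Scan$(S,n,\delta)$ has the following properties.*

*(a) Let $W$ be the sum of $(y-\lambda_k)_+$ over all submissions, where $k$ is the price submitting $y$. Then $\mathbb EW\le\delta e^{-2n\delta^2}\sum_{k\in S}\rho_k^{-2}\le\delta$.*

*(b) For each $k\in S$, the final floor satisfies $\mathbb E(\lambda_k-L)_+\le5\delta$.*

*(c) For each real $m>0$, the expected time spent at prices of depth at most $m$ is at most $Cnm$.*

*(d) If $L_t$ is the floor in force at step $t$, then $\sum_t(L_t-X_t)\le4|S|\sqrt n$ on every sample path, where the sum is over the steps of the scan.*

The proof is in Appendix B. The next two propositions, proved in Appendices C and D, bound the two parts of the regret.

**Proposition 2.** *On every instance, the pricing regret of PEEL$(R)$ is at most $CR$.*

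**Proposition 3.** *On every instance, PEEL$(R)$ satisfies $\mathbb EV_j\le Cf_j(R)$ for all $j\in[K-1]$.*

Combining them with (1) gives the upper bound.

**Theorem 2.** *For every menu $P\subseteq[0,1]$, PEEL run with the minimizer in (2) has regret at most $C\Psi(T,M,P)$.*

**Remark 2 (Why the Margin Shrinks).** With a fixed threshold in Pass 2, a price whose mean equals the threshold could survive for a long time and then fail. Jin et al. (2021) handle this difficulty by randomizing the threshold. We lower it slightly at each checkpoint instead. A late failure then requires the running average to move by much more than its standard error, whatever the mean. Long visits are therefore almost always successful, and Pass 1 ensures that there are few successes.

**Remark 3 (Why Extreme Prices Leave First).** When a coarse scan takes about $KN/v_b$ steps, the outermost $K/v_b$ prices at each end can be evaluated to full accuracy at a comparable cost. Later phases need not cross the outer cuts. This produces the dependence of $\Lambda_j$ on $\kappa_j$.

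## 4. Phase Transitions and Discussions

Theorems 1 and 2 yield our main result.

**Theorem 3.** *For all $2\le K\le T$, all $1\le M\le T$ and every menu $P$ of $K$ prices,*

$$c\,p_1\Psi(T,M,P)\le R^*(T,M,P)\le C\,\Psi(T,M,P).$$

*Moreover,*

$$R^*(T,M,K)\asymp\sqrt{KT}+\min\left\{M\log\left(2+\frac{\log(T/K)}{\log(2+M^2/(KT))}\right),\;K^{1/3}T^{2/3}\right\}. \tag{4}$$

Appendix E derives (4). Regret scales linearly with prices, so we may normalize $p_K$ to one. The two bounds for a given menu then differ by a factor of $O(p_K/p_1)$.

Formula (4) has three consequences as $T/K$ grows.

- The regret is $O(\sqrt{KT})$ if and only if $M=O(\sqrt{KT}/\log\log(T/K))$.
- At $M\asymp\sqrt{KT}$, the regret is $\Theta(\sqrt{KT}\log\log(T/K))$.
- If $M\ge\sqrt{KT}\,(T/K)^a$ for a fixed $a>0$, the regret is $\Theta(\min\{M,K^{1/3}T^{2/3}\})$, with constants depending only on $a$.

Particular menus can behave quite differently from the worst one.

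**Corollary 1.** *Let $P\subseteq[1/2,1]$.*

*(a) If $P$ is evenly spaced with width $w=p_K-p_1$, then*

$$R^*(T,M,P)\asymp\sqrt{KT}+\min\left\{wM\log\left(2+\frac{\log(T/\max\{M,\sqrt{KT}\})}{\log(2+w^2M^2/(KT))}\right),\;(wK)^{1/3}T^{2/3}\right\}.$$

*(b) If $M=T$, then*

$$R^*(T,T,P)\asymp\sqrt{KT}+\Big(\sum_{k}(p_k-p_1)\Big)^{1/3}T^{2/3}.$$

*(c) Fix $\alpha\in(0,1)$ and let $p_k=\frac12+\frac12(K+1-k)^{-\alpha}$. If $K\le T^{1/4}$ and $M\ge T^{2/3}$, then, with constants depending only on $\alpha$,*

$$R^*(T,M,P)\asymp T^{2/3}\min\left\{\left(\frac M{T^{2/3}}\right)^{\frac{1-\alpha}{1+2\alpha}},\;K^{\frac{1-\alpha}3}\right\}.$$

Up to logarithms, the worst-case regret is either constant or linear in $M$ within each phase. In part (c), the exponent of $M$ takes every value in $(0,1)$ as $\alpha$ varies. The regret of that menu also levels off at a value smaller than the worst case by a factor of $K^{\alpha/3}$, although its width is bounded below.

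## 5. Conclusion

We have determined the worst-case regret under price protection up to universal constants, and the regret of each menu up to a factor of order $p_K/p_1$. One family of policies attains both, and it depends on $M$ and on the price values only through the parameter $R$.

The constants are not optimized, and we make no empirical claims. Our bounds do not settle individual menus whose price ratio is unbounded. As in the original model, the horizon is known and demands at different prices are unrelated. Assumptions such as monotone demand could lower the regret.

# Supplementary and Proofs

## A. Proof of Theorem 1

**Step 1. Instances and forced exploration.** For $q\in[0,1]^K$, let the demand at price $k$ be $\frac{p_1}{2p_k}(1+\xi)$ with $\xi\sim\mathrm{Bernoulli}(q_k)$. All demands lie in $[p_1/2,1]$, and $\lambda_k=p_1(1+q_k)/2$.

Put $\eta=1/100$. The *base instance* has $q_1=\frac12+\eta R/T$ and $q_k=\frac12$ for $k\ge2$. Denote its law by $\Pr_0$. For real $t$, let $N_k(t)$ count the steps $s\le t$ with $i_s=k$.

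**Lemma 1.** *Let $\sqrt{2T}\le R\le T$, and suppose a policy has pricing regret at most $\gamma p_1R$ on every instance. For every real $t\in[R,T]$, every $k\in[K]$ and every nonempty $J\subseteq[K]$,*

$$\Pr\nolimits_0\left(N_k(t)\le\frac{t^2}{R^2}\right)\le0.05,\qquad 
\Pr\nolimits_0\left(\sum_{i\in J}N_i(t)\le\frac{|J|t^2}{2R^2}\right)\le0.1.$$

*Proof.* Let $E$ be the first event. Change $q_k$ to $\frac12+2\eta R/t$, leave the other coordinates as they are, and call the resulting law $\Pr_1$. Price $k$ now exceeds every other price in mean reward by at least $p_1\eta R/(2t)$.

On $E$ we have $N_k(t)\le t/2$, so at least $\lfloor t\rfloor-\lfloor t/2\rfloor\ge t/4$ steps use other prices. Hence $\Pr_1(E)\,p_1\eta R/8\le\gamma p_1R$, which gives $\Pr_1(E)\le0.02$.

We compare the two laws on a reduced sample space, as in Slivkins (2019) and Feng et al. (2022). Draw the successive demands of each price in advance. The event $E$ is determined by the policy's random seed, the demands of the other prices, and the first $\lfloor t^2/R^2\rfloor$ demands of price $k$.

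The Bernoulli divergence satisfies $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. Here $|a-b|\le2\eta R/t$ and $b(1-b)\ge2/9$, so the total divergence on the reduced space is at most $18\eta^2$. Pinsker's inequality gives $\Pr_0(E)\le0.02+3\eta=0.05$.

The second event requires $N_i(t)\le t^2/R^2$ for at least half of the prices $i\in J$. Markov's inequality bounds its probability by $0.1$. ∎

We also need a counting fact.

> **(∗)** If step $s$ is below cut $j$, and at least $m$ steps in an interval $(a,s)$ are above it, then at least $\min\{M,m\}$ steps in $(a,s)$ are counted by $V_j$.

To see this, split the steps above the cut in $(a,s)$ into maximal runs. Each run is followed immediately by a step below the cut. A run of length $l$ thus contributes $\min\{M,l\}$, and these contributions sum to at least $\min\{M,m\}$.

In Steps 2 and 3, assume the hypotheses of part (i), fix a cut $j$, and work on the base instance.

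**Step 2. One late markdown.** Apply Lemma 1 at $t=T/2$. With probability at least $0.9$, more than $(K-j)T^2/(8R^2)$ steps up to time $T/2$ are above the cut.

Never posting $p_1$ after time $T/2$ costs at least $p_1\eta R/4$ in pricing regret. This therefore has probability at most $4\gamma/\eta=0.01$. By (∗),

$$\mathbb EV_j\ge0.1\min\{M,(K-j)T^2/R^2\}. \tag{5}$$

**Step 3. Many markdowns.** Put

$$H=\frac{R^2}{\kappa_jT}\ge2,\qquad x=\frac{\log(T/\max\{M,R\})}{\log H},$$

so that $\Lambda_j(R)=\log(2+x)$. Define decreasing times by $t_0=T$ and $t_{i+1}=\kappa_jt_i^2/(4R^2)$. By induction,

$$T/t_i=(4H)^{2^i-1}\le H^{3\cdot2^i}.$$

Take any even $i\ge0$ with $12\cdot2^i\le x$. Then $t_{i+2}\ge\max\{M,R\}$. By Lemma 1, both of the following hold with probability at least $0.8$:

- More than $2t_{i+2}$ steps up to time $t_{i+1}$ are above the cut. Thus at least $M$ of them lie in $(t_{i+2},t_{i+1}]$.
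- More than $2t_{i+1}$ steps up to time $t_i$ are below the cut. Thus at least one of them lies in $(t_{i+1},t_i]$.

On this event, (∗) shows that $V_j$ counts at least $M$ steps in $(t_{i+2},t_i]$. These windows are disjoint for distinct even $i$. When $x\ge12$, there are at least $\log_4(x/12)$ of them, so

$$\mathbb EV_j\ge0.8M\log_4(x/12). \tag{6}$$

Use (5) when $x\le48$ and (6) when $x>48$. In both cases $\mathbb EV_j\ge cf_j(R)$, which proves part (i).

**Step 4. The optimal regret.** Let $r$ be the worst-case regret of a policy. Refunds are nonnegative, so $r$ also bounds its pricing regret. Put $R'=\sqrt{\max\{2,K/2\}\,T}\in[\sqrt{2T},T]$.

Suppose that $r\le\gamma p_1R'$. Lemma 1, applied with $R'$ and $t=T$, says that each price is posted more than $\min\{T/2,2T/K\}$ times with probability at least $0.95$. If $K\le4$, two prices are then both posted more than $T/2$ times with positive probability. If $K>4$, the expected total number of steps is at least $1.9T$. Both are impossible.

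Therefore $R:=2r/(\gamma p_1)>2R'\ge\sqrt{KT}$. If $R>T/2$, then $\Psi\le2T<4R$, and part (ii) follows. Otherwise, part (i) and (1) give $r\ge cp_1F(R)$. Together with $r=\gamma p_1R/2$, this yields $r\ge cp_1(R+F(R))\ge cp_1\Psi$. ∎

## B. Proof of Proposition 1

Give each visit its own infinite i.i.d. reward sequence, independent of the past. Then $\bar X_s$ is defined even if the visit ends before step $s$.

Let $\lambda$ be the mean of this sequence. By Hoeffding's lemma, $\exp(\pm8zs(\bar X_s-\lambda)-8z^2s)$ is a nonnegative supermartingale for each sign. Ville's maximal inequality gives, for $a,z>0$,

$$\Pr\big(\exists s\ge1:\ \pm s(\bar X_s-\lambda)\ge a+sz\big)\le e^{-8az}. \tag{7}$$

Taking $a=mu/2$ and $z=u/2$ gives, for $m,u>0$,

$$\Pr\big(\exists s\ge m:\ \pm(\bar X_s-\lambda)\ge u\big)\le e^{-2mu^2}. \tag{8}$$

**Part (a).** Each of the two possible submissions of price $k$ has the form $\bar X_s-z$, with deterministic $s\ge n$ and $z\ge\delta$. In both cases

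$$sz^2\ge n\delta^2\ell_k\ge n\delta^2+\log\rho_k.$$

By (8) and $n\delta^2\ge1$,

$$\mathbb E(\bar X_s-z-\lambda_k)_+\le\int_z^\infty e^{-2su^2}\,du\le\frac{e^{-2sz^2}}{4sz}\le\frac\delta4e^{-2n\delta^2}\rho_k^{-2}.$$

Summing over the possible submissions proves the first inequality. The second follows from $4e^{-2}<1$.

**Part (b).** For a visit to price $k$, put

$$Z=\sup_{s\ge1}\left(\lambda_k-\bar X_s-\frac{\sqrt n}s\right)_+.$$

By (7), $\Pr(Z>z)\le e^{-8\sqrt n z}$, so $\mathbb EZ\le\delta$. If the stop-loss rule fires at step $s$, then $\theta>\bar X_s+\sqrt n/s\ge\lambda_k-Z$. Also, $\bar X_s\ge\lambda_k-Z-\delta$ for every $s\ge n$.

Let $L'$ be the floor after Pass 1. The floor never decreases. So, however the first visit to $k$ ends, $L'\ge\lambda_k-Z-\delta-\delta\sqrt{\ell_k}$. Hence

$$\mathbb E(\lambda_k-L')_+\le3\delta\sqrt{\ell_k}. \tag{9}$$

Now consider the second visit, with its own variable $Z$. If it fails a checkpoint, then $\theta>\bar X_s-3\delta\ge\lambda_k-Z-4\delta$. If it survives all checkpoints, it submits at least $\lambda_k-Z-2\delta$. The stop-loss case was covered above. In every case the final floor is at least $\lambda_k-Z-4\delta$, which proves (b).

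**Part (c).** Let $J=\{k\in S:\rho_k\le m\}$. We may assume that $J$ is nonempty, so $m\ge1$. Since $|J|\le2m$, Pass 1 spends at most $2mn$ steps in $J$.

Consider a visit in Pass 2 that is abandoned at a step $s\in(8^{r-1}n,8^rn]$, where $r\ge1$. It passed checkpoint $r-1$. Whichever rule ended it, we therefore have

$$\bar X_{8^{r-1}n}\ge\theta+(2+2^{1-r})\delta,\qquad \bar X_s<\theta+(2+2^{-r})\delta.$$

One of these two averages differs from $\lambda_k$ by at least $2^{-r-1}\delta$. By (8), this has probability at most $2\exp(-2^{r-4})$. Thus

$$\mathbb E\big[\text{length}\cdot\mathbf 1\{\text{abandoned}\}\big]\le n+2n\sum_{r\ge1}8^re^{-2^{r-4}}\le Cn.$$

Abandoned visits in $J$ therefore take at most $Cnm$ steps in expectation.

Let $Q$ count the visits to $J$ in Pass 2 that survive all checkpoints. Each raises the floor by at least $\delta$. Fix $k^\circ\in\arg\max_{k\in J}\lambda_k$. If $Q\ge1$, the last of these visits submits a value that is at least $L'+Q\delta$ and at most $\lambda_{k^\circ}+W$. So in all cases

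$$Q\delta\le(\lambda_{k^\circ}-L')_++W.$$

Put $\ell=1+\log m$. By (9) and part (a), $\mathbb EQ\le4\sqrt\ell$. Each such visit lasts at most $8n\ell$ steps. Their expected total length is therefore at most $32n\ell^{3/2}\le Cnm$.

**Part (d).** The floor is constant during a visit and always lies in $[0,1]$. Before the last step of a visit, the sum of $\theta-X_t$ is at most $\sqrt n$. The last step adds at most $1\le\sqrt n$. There are $2|S|$ visits. ∎

## C. Proof of Proposition 2

For the analysis, let all phases run to completion, even beyond time $T$. The actual policy follows the first $T$ steps of this process. Let $\tau$ be the total length of the phases, which is a bounded stopping time, and let $I$ be the final incumbent.

Every gap $\lambda^*-\lambda_k$ is nonnegative. Also, both $i_t$ and the event $\{t\le\tau\}$ are determined before $X_t$ is drawn. Hence

$$\mathrm{Regret}'\le\mathbb E\sum_{t\le\tau}(\lambda^*-L_t)+\mathbb E\sum_{t\le\tau}(L_t-X_t)+T\,\mathbb E(\lambda^*-\lambda_I). \tag{10}$$

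**First term.** Let $\tau_b$ be the length of phase $b$, and let $L^{(b)}$ be the floor at its start. The fine scan of this phase contains only prices of depth at most $K/v_b$. Proposition 1(c) and (3) give

$$\mathbb E[\tau_b\mid\text{history before phase }b]\le C\left(\frac{n_0K}{v_b}+n_bK\right)\le\frac{CKN}{v_b}. \tag{11}$$

We claim that $\mathbb E(\lambda^*-L^{(b)})_+\le5\delta_{b+1}$. For $b=B$, this holds because $v_{B+1}>N$ implies $\delta_{B+1}\ge1$.

For $b<B$, fix an optimal price. If it lies in $A_{b+1}$, it was in the coarse scan of phase $b+1$. Otherwise it has already been in a fine scan, whose parameter is $\epsilon\le\delta_{b+1}$. The active sets are deterministic, so Proposition 1(b) proves the claim in both cases.

Since $L_t\ge L^{(b)}$ throughout phase $b$, the first term of (10) is at most

$$C\sum_{b=0}^B\delta_{b+1}\frac{KN}{v_b}=C\,\frac RG\,(2G)^{2/3}\sum_{b=0}^Bv_b^{-1/6}\le CR.$$

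The last step uses $G\ge1$ and $v_b\ge2^b$.

**Second term.** The fine scans partition the menu. By Proposition 1(d) and (3), this term is at most

$$4K\sqrt{n_0}+4K\sum_{b=0}^B\sqrt{n_b}\le CK/\epsilon\le CR.$$

**Third term.** Let $W_{\rm all}$ be the sum of the variables $W$ over all scans. The final floor satisfies $L\le\lambda_I+W_{\rm all}$, including when it was never updated. By Proposition 1(a) and (3),

$$\mathbb EW_{\rm all}\le4\epsilon+4\epsilon\sum_{b=0}^Bv_b^{2/3}e^{-2v_b^{1/3}}\le C\epsilon.$$

The optimal price belongs to a fine scan, so $\mathbb E(\lambda^*-L)_+\le5\epsilon$. The third term is therefore at most $CT\epsilon=CR$. ∎

## D. Proof of Proposition 3

Fix a cut $j$. The price is constant after the last phase, so $V_j$ counts only steps within the phases. Letting the process run beyond $T$ can only increase this count. We bound it by each of the two terms in $f_j(R)$.

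**Step 1. The bound $\mathbb EV_j\le C(K-j)N$.** Put $m=K-j$. Every price above the cut has depth at most $m$, so it suffices to bound the expected time at such prices. We use Proposition 1(c) throughout.

- The coarse scans contribute at most $Cm\sum_{b\le B}n_b\le CmN$.
- The fine scans with $K/v_b\le m$ contribute at most $Cn_0\sum_{b:K/v_b\le m}K/v_b\le CmN$, since the sum is dominated by a geometric series.
- Among the fine scans with $K/v_b>m$, only the earliest can contain a price of depth at most $m$. After it, every active price has greater depth. This scan contributes at most $Cn_0m\le CmN$.

**Step 2. The bound $\mathbb EV_j\le CM\Lambda_j(R)$.** We cover the phases by three classes.

*Short phases: $v_b\ge T/M$.* By (11) and (3), their expected total length is at most $CKN\cdot M/T\le CM$.

*One-sided phases: $b<B$ and $v_{b+1}\le K/\kappa_j$.* Such a phase posts only prices in $A_{b+1}$, all of which have depth greater than $\kappa_j$. If $\kappa_j=j$, these prices all lie above the cut. Otherwise $\kappa_j=K-j$, and they all lie below it. The one-sided phases are consecutive in time, so together they contribute at most $M$ to $V_j$.

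*Remaining phases.* A phase consists of four ascending passes. In each pass, the steps above the cut form a single run, of which only the last $M$ steps can be counted. A phase thus contributes at most $4M$. It remains to show that there are at most $C\Lambda_j(R)$ such phases.

Put $U=T/\max\{M,R\}$ and $H=R^2/(\kappa_jT)=GK/\kappa_j$. Let $b_0$ be the least $b\ge0$ with $v_{b+1}>K/\kappa_j$. Every remaining phase has $b=B$ or $b\ge b_0$, and satisfies

$$v_b\le\min\{T/M,N\}\le U^2.$$

On the other hand, $v_{b_0+2}\ge Gv_{b_0+1}>H$. The recursion then gives $\log v_{b_0+2+i}\ge(5/4)^i\log H$ for all $i\ge0$. The number of remaining phases is therefore at most

$$3+\#\left\{i\ge0:(5/4)^i\le\frac{2\log U}{\log H}\right\}\le C\Lambda_j(R).$$

Since $\Lambda_j(R)\ge\log2$, the three classes together contribute at most $CM\Lambda_j(R)$ in expectation. ∎

## E. Proofs of Theorem 3 and Corollary 1

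The first claim of Theorem 3 restates Theorems 1(ii) and 2. It remains to evaluate $\Psi$.

**Step 1. Menus of width $w$.** Define the nonincreasing functions

$$x(R)=\frac{\log(T/\max\{M,R\})}{\log(2R^2/(KT))},\qquad \bar\Lambda(R)=\log(2+x(R)),\qquad h(R)=\min\left\{M\bar\Lambda(R),\frac{KT^2}{R^2}\right\}.$$

Since $\kappa_j\le K/2$, every menu of width $w$ has $F\le wh$.

At least half of the cuts satisfy $\kappa_j\ge K/4$. For these cuts, $\log(R^2/(\kappa_jT))\le2\log(2R^2/(KT))$. Hence $\Lambda_j\ge\bar\Lambda/2$ and $f_j\ge h/4$. An evenly spaced menu therefore has $F\ge wh/8$.

**Step 2. Minimizing $R+wh(R)$.** We minimize separately for the two terms in $h$, over $R\in[\sqrt{KT},T]$. For the second term,

$$\min_R\{R+wKT^2/R^2\}\asymp\sqrt{KT}+(wK)^{1/3}T^{2/3}. \tag{12}$$

The upper bound follows by taking $R$ to be the larger summand on the right. The lower bound holds because $R+z/R^2\ge z^{1/3}$ for all $z>0$.

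For the first term, put $R_0=\max\{\sqrt{KT},wM\}\le T$. We claim that

$$\min_R\{R+wM\bar\Lambda(R)\}\asymp\sqrt{KT}+wM\bar\Lambda(R_0). \tag{13}$$

Taking $R=R_0$ gives the upper bound. For $R\le R_0$, monotonicity gives the lower bound.

Now let $R=aR_0$ with $a>1$. Passing from $R_0$ to $R$ reduces the numerator of $x$ by at most $\log a$. It increases the denominator, which is at least $\log2$, by $2\log a$. Therefore

$$2+x(R_0)\le(1+3\log a)(2+x(R)).$$

It follows that $\bar\Lambda(R_0)\le\bar\Lambda(R)+3a$, and so $wM\bar\Lambda(R_0)\le wM\bar\Lambda(R)+3R$. This proves (13).

**Step 3. Corollary 1(a) and formula (4).** We have $\max\{M,R_0\}=\max\{M,\sqrt{KT}\}$ and $\log(2R_0^2/(KT))\asymp\log(2+w^2M^2/(KT))$. Thus Step 1, (12) and (13) prove Corollary 1(a). They also show that its right-hand side, which we call $\Phi_w$, bounds $\Psi$ from above up to a constant for every menu of width at most $w$.

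Take $w=1$ for the upper bound, and the evenly spaced menu from $1/2$ to $1$ for the lower bound. Since $\Phi_{1/2}\asymp\Phi_1$, we obtain $R^*(T,M,K)\asymp\Phi_1$.

If $M\le K^{1/3}T^{2/3}$, then $\log(T/\max\{M,\sqrt{KT}\})$ lies between $\frac13\log(T/K)$ and $\frac12\log(T/K)$. If $M$ is larger, both $\Phi_1$ and the right-hand side of (4) are of order $K^{1/3}T^{2/3}$. This proves (4).

In the first two rows of Table 1, the first term of the minimum in (4) is $O(K^{1/3}T^{2/3})$, so the minimum can be dropped. Indeed, its logarithmic factor is bounded when $M\ge\sqrt{KT}\,(T/K)^{1/12}$, and is $O((T/K)^{1/12})$ for all $M$.

**Step 4. Corollary 1(b).** If $M=T$, then $M\Lambda_j=T\log2$, while $(K-j)T^2/R^2\le T$. Hence

$$F(R)\asymp\frac{T^2}{R^2}\sum_jg_j(K-j)=\frac{T^2}{R^2}\sum_k(p_k-p_1).$$

Minimizing as in (12) gives the claim.

**Step 5. Corollary 1(c).** Constants in this step may depend on $\alpha$. Put

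$$\beta=\frac{1-\alpha}{1+2\alpha},\qquad y=\min\left\{\frac M{T^{2/3}},\,K^{(1+2\alpha)/3}\right\},\qquad R_1=y^\beta T^{2/3},\qquad i_0=y^{1+2\beta}.$$

Then $R_1\in[\sqrt{KT},T]$ and $i_0\in[1,K]$. Since $R_1^2/(KT)\ge T^{1/12}$ and $T/M\le T^{1/3}$, we have $\Lambda_j(R_1)\asymp1$ for every $j$.

The cut with $i$ prices above it has width $g_{K-i}\asymp i^{-1-\alpha}$. Also, for $i<K$,

$$\min\{M,\,iT^2/R_1^2\}=(T^2/R_1^2)\min\{i_0,i\}.$$

Therefore

$$F(R_1)\asymp\frac{T^2}{R_1^2}\sum_{i=1}^{K-1}i^{-1-\alpha}\min\{i_0,i\}\asymp\frac{T^2}{R_1^2}\,i_0^{1-\alpha}=R_1.$$

Because $F$ is nonincreasing, $\min\{R_1,F(R_1)\}\le\Psi\le R_1+F(R_1)$. Thus $\Psi\asymp R_1$, as claimed. ∎
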